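# On the Minimax Error and Optimal Threshold for Localization with Non-Coherent Binary Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization of a non-cooperative target by a bounded planar field of non-coherent sensors is considered, under power-law path loss and without fading or feedback. The target power is known up to a fixed factor. For dense fields, and signal-to-noise ratios between polylogarithmic and exponential in the density, the minimax mean squared error is determined up to constants, over all sensor placements and all choices of $k$ local thresholds per sensor. One bit per sensor attains it for every $k$. With one threshold and fixed power, the error is of order $\rho^{-(2\alpha+4)/(\alpha+4)}$, where $\rho$ is the density and $\alpha$ is the pathloss exponent. For a Poisson field of identical detectors, the exact asymptotic error and the optimal threshold are then derived in terms of an explicit limit model. At this threshold the Cramér–Rao bound is not attained, and not knowing the power strictly increases the error.

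## I. Introduction

The accuracy of localization from quantized signal strength is usually assessed through the Cramér–Rao bound (CRB) [1]–[4], which also serves as the criterion for choosing thresholds [1], [2]. Shoari and Seyedi [1] computed the CRB for a random field of non-coherent binary detectors. They found that it is unaffected by knowledge of the target power, and observed numerically that an optimal threshold exists. They left open an expression for that threshold and the effect of different local thresholds.

The CRB cannot settle these questions. The Fisher information of the field grows without bound with the threshold, and the optimum in [1] comes from a cutoff at short distances. A high threshold makes the edge of the detection disk sharp, but leaves few sensors on that edge. The averaged Fisher information does not register the second effect.

Two extreme cases have been analyzed. Noise-free proximity sensors of range $R$ have resolution of order $1/(\rho R)$ [5]. For unquantized narrowband signals in a Poisson field, Bergel and Noam [6] derived a CRB-type lower bound of order $\rho^{-1-\alpha/2}$ for unbiased estimators. In scalar mean estimation, the limitations of one-bit threshold rules are studied in [7], and the trade-off between sample size and the number of intervals in a one-bit query is determined in [8]. Non-monotone one-bit quantizers, which we also use, appear in [8]–[10]. The transition between regular and change-point behavior for a sharpening edge is studied in one dimension in [11]. We are not aware of an earlier minimax result for the noisy, quantized localization problem.

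We first determine the order of the minimax error of dense networks with arbitrary placement and $k$ arbitrary thresholds per sensor, under a mild restriction on the signal-to-noise ratio (Theorem 1). It has three terms. Two correspond to [5] and [6], and a new intermediate term governs binary detectors. We then find the exact asymptotic error and the optimal threshold for a Poisson field of identical detectors (Theorem 2). The proofs use Le Cam's two-point method and the likelihood ratio method of Ibragimov and Has'minskii [12].

## II. Problem formulation

The target is at a point $\theta$ of the closed unit disk $\Theta$, and the sensors lie in the concentric disk $D$ of radius $3$. The power at unit distance is $P\in[P_0,bP_0]$, where $b\ge1$ is fixed. The case $b=1$ is that of known power. Let $T$ be the measurement duration, $\sigma^2$ the noise power and $\alpha>0$ the pathloss exponent. We write

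$$\beta=\frac\alpha2,\qquad \gamma=\frac{TP_0}{\sigma^2},\qquad S=\gamma\rho^{\alpha/2},\qquad P=P_0e^{\alpha\eta},\quad 0\le\eta\le\eta_1=\frac{\ln b}{\alpha}.$$

Thus $S$ is the signal-to-noise ratio at one sensor spacing from the target. As in [1], a sensor at $x_i$ measures the envelope

$$V_i=|a(x_i)+N_i|,\qquad a(x)=\sqrt\gamma\left(\frac{e^\eta}{|x-\theta|}\right)^{\beta}.$$

The $N_i$ are independent, with independent standard normal real and imaginary parts. The power law is assumed at all distances. An energy threshold $\tau$ corresponds to the envelope threshold $t=\sqrt{2\tau/\sigma^2}$, and $\Pr\{V>t\}=Q(a,t)$ is the Marcum function. We will use

$$\frac{\partial Q(a,t)}{\partial a}=tI_1(at)e^{-(a^2+t^2)/2},\qquad \Pr\{|V-a|\ge v\}\le\Pr\{|N|\ge v\}=e^{-v^2/2}.\tag{1}$$

A *$k$-threshold network* is a finite set of sensors in $D$, of expected size at most $\rho|D|$. Each sensor compares its envelope with at most $k$ thresholds and reports any function of the outcomes. The locations, thresholds and reporting functions may be designed jointly or drawn at random. They do not depend on $(\theta,P)$ or on the noise, and the fusion center knows them. The minimax error is

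$$\mathcal R_k=\inf_{\text{networks}}\ \inf_{\hat\theta}\ \sup_{\theta,P}\ E|\hat\theta-\theta|^2 .$$

For two laws, $\mathrm{TV}$ denotes the total variation distance and $h^2=1-\int\sqrt{pq}$ the squared Hellinger distance, so $h^2\le \mathrm{TV}\le\sqrt{2h^2}$. The positive constants $c,C$ may change from line to line.

## III. Minimax Error for Localization with Quantized Sensors

Define $\varepsilon=\max(\varepsilon_1,\varepsilon_2,\varepsilon_3)$, where

$$\varepsilon_1^2=\frac1{(k\rho)^2},\qquad \varepsilon_2^2=\frac1\rho\,k^{-\frac{2\alpha+4}{\alpha+4}}S^{-\frac2{\alpha+4}},\qquad \varepsilon_3^2=\frac1{\rho S}.$$

**Theorem 1.** *There are constants $c,C,C_0$, depending only on $\alpha$ and $b$, such that the following hold for all $k\ge1$.*

*(a) If $\rho\ge1$ and $S\ge1$, then $\mathcal R_k\ge c\varepsilon^2$. If the envelopes are reported without quantization, the minimax error is still at least $c\varepsilon_3^2$.*

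*(b) If $\rho\ge C_0$ and $(\ln\rho)^{C_0}\le S\le e^{\rho/C_0}$, then $\mathcal R_k\le C\varepsilon^2$. This bound is attained by a Poisson field in which all sensors have the same thresholds and each reports one bit, using its own preassigned labeling of the quantizer cells. For $k=1$, it is attained by ordinary detectors with a common threshold.*

In this range, different local thresholds and designed placements therefore improve on identical, randomly scattered detectors by at most a constant factor. The order of the error depends on the number of thresholds, and not on the number of transmitted bits. With $k\ge\sqrt S$, one bit per sensor attains the unquantized rate.

Both parts of the proof use the radius $R_*=(\gamma/(k\rho)^2)^{1/(\alpha+4)}$, which satisfies

$$\varepsilon_2=\frac1{k\rho R_*},\qquad \sqrt\gamma R_*^{-\beta}=\frac{R_*}{\varepsilon_2}=k\rho R_*^2=k^{\frac\alpha{\alpha+4}}S^{\frac2{\alpha+4}}.\tag{2}$$

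### A. Lower Bound

We may take $P=P_0$ and let every sensor report the index of its quantizer cell. Let $F(a)$ be the Fisher information of this index about $a$.

**Lemma 1.** *For thresholds $t_1,\dots,t_k$, we have $F(a)\le\min\{1,\ C\sum_je^{-(a-t_j)^2/4}\}$.*

*Proof.* The score of $a+N$ is $\mathrm{Re}\,N$. Hence $F(a)=E\big[(E[\mathrm{Re}\,N\mid\text{cell}])^2\big]\le1$.

Suppose $v=\min_j|a-t_j|\ge2$, and let $B$ be the event that $V$ and $a$ lie in different cells. Then $B\subset\{|N|\ge v\}$ and $\Pr(B)\le1/2$. The cells not containing $a$ contribute at most $E[|N|^2;B]$. The remaining cell contributes $(E[\mathrm{Re}\,N;B])^2/(1-\Pr(B))$, which is at most $E[|N|^2;B]$ by Cauchy–Schwarz. Finally, $E[|N|^2;B]\le Ce^{-v^2/4}$. ∎

Fix a unit vector $e$ and $0<\delta\le1/2$. For a given quantizer, let $h^2(x)$ be the squared Hellinger distance between its output laws at the amplitudes $\sqrt\gamma|x|^{-\beta}$ and $\sqrt\gamma|x-\delta e|^{-\beta}$. Let $H(\delta)$ be the supremum of $\int_{|x|\le4}h^2(x)\,dx$ over the permitted quantizers.

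Conditionally on the network, squared Hellinger distance is subadditive over sensors. Averaging over $|\theta|\le1/2$, we find a $\theta$ for which the data laws at $\theta$ and $\theta+\delta e$ satisfy $h^2\le(4/\pi)\rho|D|H(\delta)=36\rho H(\delta)$. At one of these two points, any estimator has error at least $(\delta/2)^2(1-\mathrm{TV})/2$. Thus

$$\rho H(\delta)\le\frac1{288}\quad\Longrightarrow\quad\text{the minimax error is at least }\frac{\delta^2}{16}.\tag{3}$$

To bound $H$, split the integral at a radius $R\ge2\delta$.

Inside this radius, use $h^2\le\mathrm{TV}$, and bound $\mathrm{TV}$ by the sum over $j$ of the absolute changes in $Q(a,t_j)$. On each line parallel to $e$, the function $Q(\sqrt\gamma|x|^{-\beta},t_j)$ is unimodal with values in $[0,1]$. A shift by $\delta$ changes it by at most $2\delta$ in $L^1$. The inner integral is therefore at most $\min(\pi R^2,4kR\delta)$.

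Outside, apply Cauchy–Schwarz to the derivatives of the square roots of the cell probabilities along the segment from $x$ to $x-\delta e$. This gives

$$\int_{|x|>R}h^2(x)\,dx\le\frac{\delta^2}8\int_{|x|>R/2}F(a)|\nabla a|^2dx=\frac{\pi\beta\delta^2}4\int_0^{2^\beta A}aF(a)\,da,\tag{4}$$

where $A=\sqrt\gamma R^{-\beta}$. By Lemma 1,

$$H(\delta)\le C\min(R^2,kR\delta)+C\delta^2\min(A^2,kA).$$

We now make three choices, with $v$ a small constant.

1. Take $R=4$ and $\delta=v\varepsilon_1$. There is no outer part, and $\rho H\le16v$.
2. Take $R=R_*$ and $\delta=v\varepsilon_2$. By (2), $R\ge2\delta$ and $\rho H\le C(v+v^2)$.
3. Take $R=v'\rho^{-1/2}$ and $\delta=v\varepsilon_3$, with $v\le v'/2$. Then $\rho H\le C(v'^2+v^2v'^{-\alpha})$. Choose first $v'$ and then $v$ small.

Each $\varepsilon_i$ is at most $1$, so (3) applies in all three cases. The third case uses only $h^2\le1$ and $F\le1$, which also hold without quantization. This proves Theorem 1(a).

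### B. A One-Bit Network Attaining the Bound

For a design radius $R$, put

$$\nu=\frac1{\alpha+2},\qquad t=\sqrt\gamma R^{-\beta},\qquad n=\rho R^2,\qquad m=kn.$$

The sensors form a Poisson process of intensity $\rho$ on $D$, and all use the thresholds

$$t_j=t\,(j/k)^{\nu\beta},\qquad j=1,\dots,k.$$

At power $P_0$, the amplitude equals $t_j$ at distance $r_j=R(k/j)^\nu$. Each sensor is assigned independent fair binary labels for its $k+1$ cells, and reports the label of the cell containing its envelope. For $k=1$ we also allow the fixed labels $0,1$.

The estimator is the posterior mean of $\theta$ under the uniform prior on $\Lambda=\Theta'\times\mathcal E$. Here $\Theta'$ is the centered disk of radius $1$ or $2$. The set $\mathcal E$ of values of $\eta$ is either $\{0\}$ or a fixed compact interval containing $0$. Let $R_0=\frac12e^{-\max\mathcal E}$. We assume

$$R\le R_0,\quad n\ge c_0,\quad t\ge c_0m,\quad \min(m,\rho)\ge C_1,\quad\min(m^\nu,\rho)\ge C_1\ln(m\rho),\tag{5}$$

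where $c_0>0$ is fixed and $C_1$ is sufficiently large in terms of $\alpha$, $c_0$ and $\mathcal E$.

**Lemma 2.** *Assume (5). For two points of $\Lambda$, let $\Delta=m(|\theta-\theta'|/R+|\eta-\eta'|)$. The corresponding data laws satisfy $\mathrm{TV}\le C\Delta$ and, if $\Delta\ge1$,*

$$1-h^2\le\exp\{-c\min(\Delta^\nu,m^\nu,\rho)\}.$$

*The constants depend only on $\alpha$, $c_0$ and $\mathcal E$.*

The next lemma is a version of the posterior tail estimate in [12, Ch. I].

**Lemma 3.** *Let $d\le3$. Let $U\subset\mathbb R^d$ be a convex set containing $0$, with $|U\cap\{|u|\le v\}|\ge cv^d$ for $v\le1$. Let $Z\ge0$ be a measurable random function on $U$ with $Z(0)=1$ and*

$$E|Z(u)-Z(u')|\le C|u-u'|,\qquad E\sqrt{Z(u)}\le C|u|^{-140}\ \ \text{for }|u|\ge1.$$

*Then $0<\int_UZ<\infty$ almost surely. The density $\Pi=Z/\int_UZ$ satisfies $E\int_U|u|^4\Pi(u)\,du\le C'$, where $C'$ depends only on $c$ and $C$.*

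The proofs are in Appendices A and B.

Fix the true parameter $(\theta,\eta)\in\Lambda$, and let $Z(u)$ be the likelihood ratio at $u=m((\theta'-\theta)/R,\ \eta'-\eta)$. Since $n\ge c_0$, we have $|u|\le Cm\sqrt\rho$ on $\Lambda$. Lemma 2 and the last condition in (5) therefore give the hypotheses of Lemma 3. By Jensen's inequality,

$$\sup_\Lambda E|\hat\theta-\theta|^2\le C\left(\frac Rm\right)^2=\frac C{(k\rho R)^2}.\tag{6}$$

To prove Theorem 1(b), first suppose $k\le\sqrt S$. Take $\Lambda=\Theta\times[0,\eta_1]$ and $R=R_0\min(1,R_*)$. Then

$$n=R_0^2\min\{\rho,(S/k^2)^{\frac2{\alpha+4}}\}\ge R_0^2,\qquad \frac tm=\Big(\frac{R_*}R\Big)^{\beta+2}\ge1,$$

$$R_0^2\min\{\rho,S^{\frac2{\alpha+4}}\}\le m\le\sqrt S.$$

Hence (5) holds when $C_0$ is large, and (6) gives the bound $C\max(\varepsilon_1,\varepsilon_2)^2$.

If $k>\sqrt S$, use only $\lfloor\sqrt S\rfloor$ thresholds. For that number of thresholds, both $\varepsilon_1$ and $\varepsilon_2$ are at most $2\varepsilon_3$. This completes the proof of Theorem 1. ∎

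## IV. Exact Error and Optimal Threshold for Identical Binary Detectors

We now consider the detectors of [1]: a Poisson field on $D$ with one common threshold $t$. Its minimax error is denoted by $\mathcal R(t)$. In this section $\alpha,\gamma,b$ are fixed, $\rho\to\infty$, and $t$ may depend on $\rho$.

### A. Limit Model

At power $P_0$, the detection disk has radius $R=(\gamma/t^2)^{1/\alpha}$. Noise blurs its edge over a width $w=R/(\beta t)$. The mean number of sensors in a ring of this radius and width is

$$\lambda(t)=2\pi\rho Rw=\frac{4\pi}\alpha S^{2/\alpha}t^{-(\alpha+4)/\alpha},\qquad\text{so that}\qquad w^2=\frac{\lambda(t)}{\pi\alpha\rho t}.\tag{7}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\lambda>0$, let $X=\{(\psi_i,z_i,s_i)\}$ be a Poisson process on $[0,2\pi)\times\mathbb R\times\{\pm1\}$ with intensity $\frac\lambda{2\pi}\Phi(-sz)\,d\psi\,dz$. A point represents the bearing of a sensor, its offset from the edge and its decision. For $u\in\mathbb R^3$ define

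$$\ell_u(\psi)=u_1\cos\psi+u_2\sin\psi+u_3,\qquad L_X(u)=\prod_i\Phi\big(s_i[\ell_u(\psi_i)-z_i]\big).$$

Identify $\mathbb R^2$ with $\{u_3=0\}$. For $d=2,3$, let

$$\bar u_d(X)=\frac{\int_{\mathbb R^d}(u_1,u_2)L_X(u)\,du}{\int_{\mathbb R^d}L_X(u)\,du},\qquad G_d(\lambda)=\lambda\,E|\bar u_d(X)|^2 .$$

Thus $\bar u_d$ is the Pitman estimator of location in this model. Appendix C shows that these quantities are well defined and finite. The functions $G_2$ and $G_3$ involve none of the physical parameters. Finally, set

$$J=\int_{-\infty}^\infty\frac{\phi(z)^2}{\Phi(z)\Phi(-z)}\,dz .$$

### B. Minimax Error and Optimal Threshold

**Theorem 2.** *Fix $\alpha,\gamma,b$ and let $\rho\to\infty$. Take $d=2$ if the power is known ($b=1$), and $d=3$ otherwise.*

*(a) If $\lambda(t)\to\lambda\in(0,\infty)$, then*

$$\mathcal R(t)\sim\frac{G_d(\lambda)}{\pi\alpha\rho t}.$$

*(b) The functions $G_2,G_3$ are continuous and strictly decreasing, and $G_3(\lambda)>G_2(\lambda)>4/J$ for all $\lambda>0$.*

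*(c) The function $\lambda^{\alpha/(\alpha+4)}G_d(\lambda)$ attains its minimum on $(0,\infty)$. For any minimizer $\lambda_*$,*

$$\inf_t\mathcal R(t)\sim\frac{G_d(\lambda_*)}{\pi\alpha}\Big(\frac{\alpha\lambda_*}{4\pi}\Big)^{\frac\alpha{\alpha+4}}\gamma^{-\frac2{\alpha+4}}\rho^{-\frac{2\alpha+4}{\alpha+4}},$$

*and an asymptotically optimal energy threshold is*

$$\tau_*=\frac{\sigma^2}2\Big(\frac{4\pi\rho}{\alpha\lambda_*}\Big)^{\frac{2\alpha}{\alpha+4}}\Big(\frac{TP_0}{\sigma^2}\Big)^{\frac4{\alpha+4}}.\tag{8}$$

*Conversely, along any asymptotically optimal sequence of thresholds, every limit point of $\lambda(t)$ in $[0,\infty]$ is a minimizer.*

*Proof.* Suppose $\lambda(t)\to\lambda\in(0,\infty)$, and let $\hat\theta$ be the posterior mean for a uniform prior on a set $\Lambda$ as in Section III-B. Let the true parameters $(\theta_\rho,\eta_\rho)$ stay in a compact subset of the relative interior of $\Lambda$, with $\eta_\rho\to\eta$. Appendix C shows that

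$$\pi\alpha\rho t\;E|\hat\theta-\theta_\rho|^2\longrightarrow G_d(e^{2\eta}\lambda),\qquad d=\dim\Lambda.\tag{9}$$

Part (b) is proved in Appendix D.

For the upper bound in (a), take $\Theta'$ of radius $2$. Take $\mathcal E=[-1,\eta_1+1]$ if $d=3$, and $\mathcal E=\{0\}$ if $d=2$. Apply (9) along subsequences of nearly worst parameters in $\Theta\times[0,\eta_1]$. Since $G_d$ decreases, $\limsup\pi\alpha\rho t\,\mathcal R(t)\le G_d(\lambda)$.

For the lower bound, take $\Lambda=\Theta\times[0,v]$, with $0<v\le\eta_1$ if $d=3$ and $v=0$ if $d=2$. The posterior mean minimizes the average error over $\Lambda$. By (9) and Fatou's lemma, $\liminf\pi\alpha\rho t\,\mathcal R(t)\ge G_d(e^{2v}\lambda)$. Letting $v\to0$ proves (a).

For (c), we need two bounds that hold for every threshold. Applying (4) to the whole plane, with Lemma 1, gives $H(\delta)\le C\delta^2(1+t)$. Next, the function $Q(\sqrt\gamma r^{-\beta},t)$ decreases in $r$, and by (1) it is at most $e^{-t^2/8}$ for $r\ge2^{1/\beta}R$. The integral of the norm of its gradient over $|x|\le5$ is thus at most $C(R+e^{-t^2/8})$. Using $h^2\le\mathrm{TV}$, we get $H(\delta)\le C\delta(R+e^{-t^2/8})$. Now (3) yields

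$$\mathcal R(t)\ge\frac c{\rho(1+t)},\qquad \mathcal R(t)\ge c\min\Big\{1,\ \frac1{\rho^2(R+e^{-t^2/8})^2}\Big\}.\tag{10}$$

Consider the normalized error $\rho S^{2/(\alpha+4)}\mathcal R(t)=(\rho R_*)^2\mathcal R(t)$, where $k=1$. If $\lambda(t)\to\infty$, then $t=o(S^{2/(\alpha+4)})$, and the normalized error diverges by the first bound. If $\lambda(t)\to0$, then $R+e^{-t^2/8}=o(R_*)$, and it diverges by the second.

If instead $\lambda(t)\to\lambda\in(0,\infty)$, then by (a) and (7) the normalized error converges to

$$\frac1{\pi\alpha}\Big(\frac{\alpha\lambda}{4\pi}\Big)^{\frac\alpha{\alpha+4}}G_d(\lambda).$$

Hence any thresholds with $\mathcal R(t)\sim\inf\mathcal R$ keep $\lambda(t)$ in a compact subset of $(0,\infty)$, and each limit point minimizes this expression. In particular, a minimizer exists. Solving (7) for $t$ gives (8). ∎

## V. Comparison with the CRB

We keep the setting of Section IV. For one threshold, the Fisher information per location coordinate, averaged over the field, is $\pi\beta\rho\int aF(a)\,da$, up to a boundary correction that is negligible for large $t$. As $t\to\infty$, we have $F(t+z)\to\phi(z)^2/[\Phi(z)\Phi(-z)]$. By Lemma 1 and dominated convergence, the integral is asymptotic to $Jt$. The CRB for the squared location error is therefore asymptotic to

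$$\frac{4/J}{\pi\alpha\rho t},$$

whether or not $P$ is known. (The Fisher information in [1] carries an extra factor $2\pi$ from its polar area element, which we have removed.)

By Theorem 2, the minimax error at the optimal threshold exceeds this bound by the factor $JG_d(\lambda_*)/4>1$. Also, $G_3>G_2$ and the minima in Theorem 2(c) are attained. The optimal constant is therefore strictly larger when the power is unknown.

The cutoff in [1] restricts the integral to $a\le2^\beta\sqrt S$. The truncated integral is at most $C(1+t)$, and it is of order $\sqrt S$ at $t=2^{\beta-1}\sqrt S$. Its maximizer thus has $t\ge c\sqrt S$, so that $R\le C\rho^{-1/2}$. By (10), the error at that threshold is at least $c/\rho$. Optimizing the truncated CRB consequently loses a polynomial factor in $\rho$.

The orders for the two pathloss exponents considered in [1] are as follows.

| Quantity | $\alpha=2$ | $\alpha=4$ |
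|---|---|---|
| Lower bound on the error at a fixed or CRB-optimal threshold | $\rho^{-1}$ | $\rho^{-1}$ |
| Error with the best single thresholds, common or local | $\rho^{-4/3}$ | $\rho^{-3/2}$ |
| Optimal common threshold $\tau_*$ | $\rho^{2/3}$ | $\rho$ |
| Error with unquantized envelopes | $\rho^{-2}$ | $\rho^{-3}$ |
| Thresholds needed for one bit to attain the unquantized order | $\rho^{1/2}$ | $\rho$ |

## VI. Conclusion

The order of the minimax localization error of dense non-coherent networks, without fading or feedback, has been determined for every number of thresholds. In the range covered by Theorem 1, one bit per sensor suffices, and different local thresholds gain at most a constant factor. For identical binary detectors in a Poisson field, the optimal threshold (8) keeps a bounded mean number of sensors on the blurred edge of the detection disk. The limit model is then not Gaussian, and the CRB is not attained.

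The number $\lambda_*$ depends only on $\alpha$ and on whether the power is known. We have not computed it numerically or shown that it is unique. These questions, and the best constant achievable with local thresholds, remain open.

## Appendix A: Proof of Lemma 2

Note that $2\nu<1$ and $\nu\beta<1/2$. By concavity and (5), consecutive thresholds differ by at least $\nu\beta t/k\ge c$. Also $t_1\ge t/\sqrt k\ge c\sqrt m$. For large $C_1$, it follows that $t_1\ge2$ and $e^{-t_1^2/8}\le1/\rho\le CR^2$. We write $a,a'$ for the amplitudes under the two parameters.

*Total variation.* Coupling the reports sensor by sensor gives

$$\mathrm{TV}\le\rho\sum_j\int_D|Q(a(x),t_j)-Q(a'(x),t_j)|\,dx.$$

For fixed $\eta$, let $q_j(r)=Q(\sqrt\gamma(e^\eta/r)^\beta,t_j)$. The measure $-q_j'(r)\,dr$ has mass at most $1$. By (1), its mass beyond $2^{1/\beta}e^\eta r_j$ is at most $e^{-t_j^2/8}\le CR^2$.

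The derivatives of $q_j(|x-\theta|)$ in $\theta$ and in $\eta$ have magnitudes $|q_j'(r)|$ and $r|q_j'(r)|$, where $r=|x-\theta|\le5$. Their integrals over $D$ are at most $Cr_j$ and $Cr_j^2$, respectively. Moreover $\sum r_j\le CkR$ and $\sum r_j^2\le CkR^2$. Integrating along the segment between the two parameters gives $\mathrm{TV}\le C\Delta$.

*Separation at one sensor.* Suppose $a'\le t_j<a$ and $a-a'\ge c$. By (1) and the bound $I_1(y)\ge ce^y/\sqrt y$ for $y\ge1$, the derivative of $Q(\cdot,t_j)$ is bounded below on $[t_j-1,t_j+1]$. Hence $Q(a,t_j)-Q(a',t_j)\ge c_1>0$, and the cell probabilities satisfy $\sum_l|p_l-p_l'|\ge c_1$.

Choose $K$ with $2e^{-K^2/2}\le c_1/2$. Only a bounded number of cells come within $K$ of $a$ or $a'$, and the other cells contribute at most $c_1/2$ to the sum. Cauchy–Schwarz gives $\sum_l(p_l-p'_l)^2\ge c$.

Let $p,p'$ be the probabilities of reporting $1$, given the labels. Averaging over the labels,

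$$Eh^2\ge\tfrac12E(p-p')^2=\tfrac18\sum_l(p_l-p_l')^2\ge c.$$

For $k=1$ with fixed labels, $h^2\ge c_1^2/2$ directly.

For the whole Poisson field, $1-h^2=\exp\{-\rho\int_DEh^2(x)\,dx\}$. It therefore remains to bound from below the area of the set on which $a'\le t_j<a$ for some $j$ and $a-a'\ge c$.

*Area of the separating set.* By symmetry, assume $\eta\ge\eta'$. Consider the sector in which $x-\theta$ makes an angle at most $\pi/3$ with $\theta-\theta'$. If $\theta=\theta'$, take any sector of this opening. In the sector, $|x-\theta'|\ge|x-\theta|+|\theta-\theta'|/2$. Put $\kappa=\Delta/m$, $\omega=\min(1,k\kappa)$ and

$$y=\min\Big\{1,\ \max\big[(k\kappa)^{-\frac1{1+\nu}},\ k^{-1},\ (R/R_0)^{1/\nu}\big]\Big\}.$$

Then $\min(1,\kappa y^\nu)\ge\omega/(ky)$.

We use the indices $j$ between $\lceil ky\rceil/2$ and $\lceil ky\rceil$. There are at least $ky/2$ of them, and they satisfy $y/2\le j/k\le2y$ and $e^\eta r_j\le1$. For $x$ in the sector with $|x-\theta|\le e^\eta r_j$,

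$$\frac{a(x)}{a'(x)}\ge e^{\beta(\eta-\eta')}\Big(1+\frac{|\theta-\theta'|}{2|x-\theta|}\Big)^\beta\ge1+c\min(1,\kappa y^\nu)\ge1+\xi,\qquad \xi=\frac{c_2\,\omega}{ky}.$$

We take $c_2\le1$ small enough that also $t_j(1+\xi)\le t_{j+1}$ for each of these indices with $j<k$.

Let $B_j$ be the part of the sector where $t_j<a(x)\le t_j(1+\xi)$. These sets are disjoint, lie in $D$, and have area at least $cr_j^2\xi$. On $B_j$ we have $a'\le t_j<a$ and

$$a-a'\ge\frac{t_j\xi}2\ge c\,\frac tk\,\omega\,y^{\nu\beta-1}\ge cn\omega=c\min(n,\Delta)\ge c.$$

Summing the areas gives $\rho\sum_j|B_j|\ge cn\omega y^{-2\nu}$. If $k\kappa\le1$, the right side equals $c\Delta$. Otherwise it equals

$$c\min\big\{n(k\kappa)^{\frac{2\nu}{1+\nu}},\ nk^{2\nu},\ \rho R_0^2\big\},$$

which is at least $c\min(\Delta^\nu,m^\nu,\rho)$ because $n\ge c_0$. ∎

## Appendix B: Proof of Lemma 3

Let $W=\int_UZ$ and $B_v=U\cap\{|u|\le v\}$. Since $E\int_{B_v}|Z-1|\le Cv|B_v|$, Markov's inequality gives $\Pr\{W<cv^3\}\le Cv$ for $v\le1$. In particular, $W>0$ almost surely.

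Let $K$ be a unit lattice cube at distance $r\ge1$ from the origin, and let $W_K=\int_{K\cap U}Z$. Divide $K$ into $\lceil r^{40}\rceil^d$ equal subcubes. Choose a point $u_l\in U$ in each subcube that meets $U$. Then $W_K\le\sum_lZ(u_l)+Y$, where $Y\ge0$ and $EY\le Cr^{-40}$. Hence

$$E\sqrt{W_K}\le Cr^{120-140}+Cr^{-20}\le Cr^{-20}.$$

This is summable over the cubes, so $W<\infty$ almost surely. Since $W_K/W\le\sqrt{W_K/W}\le1$,

$$E[W_K/W]\le\Pr\{W<cr^{-24}\}+Cr^{12}E\sqrt{W_K}\le Cr^{-8}.$$

Multiply by $(r+2)^4$ and sum over the cubes. The sum converges because $d\le3$, and the cubes with $r<1$ contribute a bounded amount. ∎

## Appendix C: Derivation of (9)

*The limit likelihood.* The numbers $-s_iz_i$ form a Poisson process with intensity $2\lambda\Phi(y)\,dy$. For every $K$, the integral $\int\Phi(y)|\ln\Phi(y-K)|\,dy$ is finite. Hence the product $L_X$ almost surely converges locally uniformly to a positive continuous function.

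Let $X\oplus u$ be the configuration obtained by replacing each $z_i$ with $z_i+\ell_u(\psi_i)$. Then

$$L_{X\oplus u}(u')=L_X(u'-u).\tag{11}$$

The positions $(\psi,z)$ in $X\oplus u$ have the same law as those in $X$. The label $s$ now has probability $\Phi(s[\ell_u(\psi)-z])$. The sum over positions of the total variation distances between the two label laws has finite mean. By Kakutani's theorem on product measures, the laws of $X\oplus u$ and $X$ are equivalent, with density $Z(u)=L_X(u)/L_X(0)$.

*Convergence of likelihood ratios.* By (7), $m=n=\beta t\lambda(t)/(2\pi)$ grows as a positive power of $\rho$, and $R\to0$. Thus (5) holds with $k=1$. Use the local parameter

$$u=\Big(\frac{\theta'-\theta_\rho}{e^{\eta_\rho}w},\ \beta t(\eta'-\eta_\rho)\Big),$$

and let $Z_\rho(u)$ be the likelihood ratio. This scaling agrees with that of Section III-B up to bounded factors. So $Z_\rho$ satisfies the hypotheses of Lemma 3 uniformly in $\rho$. Its domain eventually contains every bounded subset of $\mathbb R^d$.

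Write the sensor positions as $x=\theta_\rho+e^{\eta_\rho}(R+wz)(\cos\psi,\sin\psi)$. Their intensity is

$$\frac{e^{2\eta_\rho}\lambda(t)}{2\pi}\Big(1+\frac z{\beta t}\Big)d\psi\,dz.$$

The amplitude under the parameter $u$ is

$$a_u=te^{u_3/t}\left|\Big(1+\frac z{\beta t}\Big)(\cos\psi,\sin\psi)-\frac{(u_1,u_2)}{\beta t}\right|^{-\beta}.\tag{12}$$

For bounded $u$ and $z$, this equals $t+\ell_u(\psi)-z+O(1/t)$. Also $Q(t+y,t)\to\Phi(y)$ locally uniformly, because $|a+N|-a\to\mathrm{Re}\,N$ as $a\to\infty$.

Let $Z^K_\rho$ be the factor of $Z_\rho$ due to sensors with $|z|\le K$. It follows that $Z^K_\rho$ converges in finite-dimensional distributions to the corresponding factor $Z^K$ in the limit model with parameter $e^{2\eta}\lambda$.

Now fix $u$ and take $K$ and $\rho$ large. By (12), for $|z|>K$ both $a_u-t$ and $a_0-t$ have the sign of $-z$ and magnitude at least $c\min(|z|,t)$. The data in the two regions are independent, so $E|Z_\rho(u)-Z_\rho^K(u)|$ is twice the total variation distance between the laws of the data in $|z|>K$. Using (1),

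$$E|Z_\rho(u)-Z^K_\rho(u)|\le C\int_{|z|>K}(1+|z|)e^{-cz^2}dz+C\rho e^{-ct^2}.$$

This vanishes as $\rho\to\infty$ and then $K\to\infty$. Since also $Z^K\to Z$ almost surely, $Z_\rho\to Z$ in finite-dimensional distributions. By Fatou's lemma, $Z$ satisfies the hypotheses of Lemma 3 on $\mathbb R^d$. In particular, $\bar u_d$ is well defined and $G_d$ is finite.

*Convergence of the error.* Consider the integrals of $Z_\rho$ and $uZ_\rho$ over $|u|\le M$. By the $L^1$ Lipschitz bound, Riemann sums approximate them in $L^1$, uniformly in $\rho$. They therefore converge jointly in law to the corresponding integrals of $Z$, and the posterior means restricted to this ball converge in law.

The restricted and unrestricted means differ by at most $2\int_{|u|>M}|u|\Pi(u)\,du$. By Lemma 3 this has expectation at most $C/M^3$, both for $Z_\rho$ and for $Z$. Hence $(\hat\theta-\theta_\rho)/(e^{\eta_\rho}w)$ converges in law to $\bar u_d$. Its fourth moments are bounded, so its second moments converge. Substituting $w^2$ from (7) gives (9). ∎

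## Appendix D: Proof of Theorem 2(b)

*Continuity.* Let $\lambda_j\to\lambda$. By (9), we can choose $\rho_j\to\infty$ and thresholds with $\lambda(t)=\lambda_j$ such that the left side of (9), at $\theta=0$ and $\eta=0$, is within $1/j$ of $G_d(\lambda_j)$. Applying (9) along this sequence gives $G_d(\lambda_j)\to G_d(\lambda)$.

*Pitman's identity.* Call an $\mathbb R^2$-valued function $g$ *$d$-equivariant* if $g(X\oplus u)=g(X)+(u_1,u_2)$ for $u\in\mathbb R^d$. By (11), $\bar u_d$ is $d$-equivariant. It has mean zero, by the symmetry $\psi\mapsto\psi+\pi$.

Let $\Pi_X=L_X/\int_{\mathbb R^d}L_X$. Since $\Pi_X(u)=Z(u)\Pi_X(0)$, a change of measure and (11) give, for any $f\ge0$,

$$E[f(X\oplus(-u))\,\Pi_X(u)]=E[f(X)\,\Pi_X(-u)].$$

Integrating over $u$ with $f=|g|^2$ yields $E|g|^2=E\int|g(X)-(u_1,u_2)|^2\Pi_X(u)\,du$. Expanding the square about the posterior mean, we obtain for every $d$-equivariant $g$ the classical identity

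$$E|g|^2=E|\bar u_d|^2+E|g-\bar u_d|^2.\tag{13}$$

*Comparison with $4/J$.* Let $f$ be the first coordinate of $\bar u_d$, and let $u=(v,0,0)$. Equivariance gives $v=E[f(X)(Z(u)-1)]$. The Poisson product formula, with Fatou's lemma for the infinite product, gives

$$EZ(u)^2\le\exp\Big\{\frac\lambda{2\pi}\iint\frac{[\Phi(v\cos\psi-z)-\Phi(-z)]^2}{\Phi(z)\Phi(-z)}\,dz\,d\psi\Big\}=1+\frac{\lambda Jv^2}2+o(v^2).$$

Cauchy–Schwarz and $v\to0$ give $Ef^2\ge2/(\lambda J)$. The same holds for the second coordinate, so $G_d\ge4/J$.

*Insertion of points.* Adding a finite configuration $Y$ to $X$ multiplies $L_X$ by a bounded positive function. By dominated convergence, $\bar u_d(X+Y)$ is continuous in the positions of the points of $Y$. By Mecke's formula, an almost sure identity for $X$ also holds almost surely for $X+Y$, for almost every $Y$. For the identities used below, continuity extends this to every $Y$.

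Let $Y_q^\psi$ consist of $q$ copies each of $(\psi,0,+1)$ and $(\psi,0,-1)$. Inserting it multiplies $L_X(u)$ by $[\Phi(\ell_u(\psi))\Phi(-\ell_u(\psi))]^q$. The function $\Phi(y)\Phi(-y)$ strictly decreases in $|y|$, and $\Pi_X$ is positive with a finite first moment. Hence the posterior mean of $|\ell_u(\psi)|$ tends to $0$ as $q\to\infty$. In the same way, after inserting $Y_q^0+Y_q^\pi$, the posterior mean of $|u_1|$ tends to $0$.

*Strict monotonicity.* The argument is a Poisson counterpart of the sample-size monotonicity of Pitman estimators in [13]. We use the Fock space and chaos expansions of [14]. For a square integrable function $f$ of a Poisson process with $\sigma$-finite intensity $\mu$,

$$\operatorname{Var}f=\sum_{l\ge1}v_l,\qquad v_l=\frac1{l!}\int\big(E\,\mathsf D_{y_1}\cdots\mathsf D_{y_l}f\big)^2d\mu^l,$$

where $\mathsf D_yf(X)=f(X+\{y\})-f(X)$. If $v_l=0$ for all $l\ge2$, then $\mathsf D_yf$ is non-random for almost every $y$.

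Fix $0<p<1$, and let $X_p$ retain each point of $X$ independently with probability $p$. Then $X_p$ follows the limit model with parameter $p\lambda$. The function $g(X)=E[\bar u_d(X_p)\mid X]$ is $d$-equivariant and has mean zero. Its expected differences of order $l$ are $p^l$ times those of $\bar u_d(X_p)$, while the intensity of $X$ is $1/p$ times that of $X_p$. So, in each coordinate, the $l$th variance term of $g$ is $p^l$ times that of $\bar u_d(X_p)$. By (13),

$$G_d(\lambda)\le\lambda E|g|^2\le p\lambda E|\bar u_d(X_p)|^2=G_d(p\lambda).$$

Suppose equality holds, and let $f$ again be the first coordinate of $\bar u_d$. Then all terms of $f(X_p)$ with $l\ge2$ vanish. It follows that $f(X_p+Y)-f(X_p)$ is non-random for every finite $Y$. But $f(X_p+Y_q^0+Y_q^\pi)\to0$ almost surely. So $f(X_p)$ would be non-random, which contradicts the positive variance bound above. Hence $G_d$ is strictly decreasing. Together with $G_d\ge4/J$, this gives $G_d>4/J$.

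*Cost of unknown power.* The estimator $\bar u_3$ is also $2$-equivariant. By (13), $G_3(\lambda)\ge G_2(\lambda)$, with equality only if $\bar u_3=\bar u_2$ almost surely.

Suppose this is so, and let $e_3=(0,0,1)$. The laws of $X\oplus e_3$ and $X$ are equivalent, so almost surely

$$\bar u_2(X\oplus e_3)=\bar u_3(X\oplus e_3)=\bar u_3(X)=\bar u_2(X).$$

Replace $X$ by $X+Y_q^0$ and let $q\to\infty$. The first coordinate on the right tends to $0$. On the left, the inserted points have moved to $z=1$, so the first coordinate tends to $1$. This contradiction proves $G_3(\lambda)>G_2(\lambda)$. ∎

## References

[1] A. Shoari and A. Seyedi, "On localization of a non-cooperative target with non-coherent binary detectors," arXiv:1306.4721, 2013.

[2] R. Niu and P. K. Varshney, "Target location estimation in sensor networks with quantized data," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

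[3] O. Ozdemir, R. Niu, and P. K. Varshney, "Channel aware target localization with quantized data in wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009.

[4] M. Fanaei, M. C. Valenti, and N. A. Schmid, "Effects of spatial randomness on locating a point source with distributed sensors," arXiv:1403.4182, 2014.

[5] N. Shrivastava, R. Mudumbai, U. Madhow, and S. Suri, "Target tracking with binary proximity sensors," *ACM Trans. Sensor Networks*, vol. 5, no. 4, 2009.

[6] I. Bergel and Y. Noam, "Lower bound on the localization error in infinite networks with random sensor locations," arXiv:1705.03099, 2017.

[7] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," arXiv:1901.03403, 2019.

[8] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample–interval tradeoff," arXiv:2609.08564, 2026.

[9] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

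[10] T. T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms," arXiv:2001.08877, 2020.

[11] A. Amiri and S. Dachian, "On smooth change-point location estimation for Poisson processes," arXiv:2009.13968, 2020.

[12] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[13] A. M. Kagan, T. Yu, A. Barron, and M. Madiman, "Contribution to the theory of Pitman estimators," *J. Math. Sci.*, vol. 199, 2014.

[14] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, 2011.
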